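# The approximate Prony method with a square Hankel matrix is rate-optimal in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a real-valued sum of complex exponentials, sampled at $2N+1$ equispaced points with Gaussian white noise. The approximate Prony method (APM) forms a polynomial from one singular vector of the perturbed Hankel matrix and deletes the zeros which carry small coefficients. We analyze this method for the square Hankel matrix and for any prescribed singular value in the lower half of the spectrum, including the smallest. For fixed $f$ and any fixed noise level, the frequencies and coefficients are recovered with errors of order $N^{-3/2}$ and $N^{-1/2}$ in probability. These are the Cramér–Rao rates, without logarithmic loss. The spurious zeros examined by the method have coefficients of order at most $N^{-1/4+\kappa}$ for every $\kappa>0$, so the number of exponentials is found with probability tending to one. Nonasymptotic bounds cover clustered frequencies under an explicit condition on the noise. The proofs rest on a small ball estimate for an individual eigenvector of a random Hankel matrix.

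*Key words:* Exponential sum, approximate Prony method, random Hankel matrix, spurious zeros, overmodeling, spectral averaging.

*AMS Subject Classifications:* 94A12, 65F15, 60B20, 62F12.

## 1. Introduction

Let

$$f(x)=\sum_{j=-M}^{M}\rho_j\,e^{i\omega_jx},\qquad 0=\omega_0<\omega_1<\dots<\omega_M<\pi, \tag{1.1}$$

where $\omega_{-j}=-\omega_j$, $\rho_{-j}=\bar\rho_j$, and $\rho_j\ne0$ for $j\geq1$. We call $w_j:=e^{i\omega_j}$ the *nodes*. The number $M$, the frequencies and the coefficients are to be estimated from

$$\tilde h_k=f(k)+e_k\qquad(k=0,\dots,2N), \tag{1.2}$$

where the $e_k$ are independent real Gaussian variables with mean $0$ and variance $\sigma^2>0$.

The approximate Prony method of Potts and Tasche [1] builds on work of Beylkin and Monzón [2]. It takes a singular vector for a small singular value of the Hankel matrix of the data and regards it as a polynomial $P$. The frequencies are sought among the zeros of $P$. If no bound for $M$ is known, one uses the square matrix. Then $P$ has about $N$ zeros, and nearly all of them are spurious.

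Potts and Tasche prove that the values $P(w_j)$ are small, and they observe numerically that increasing $N$ regularizes the problem. But small values do not imply nearby zeros. A bounded perturbation of size $(e/4)^N$ can move all zeros away from a node (Example 6.2). An explanation of the observed behavior must therefore use more than the size of the noise. The difficulty is that the singular vector is determined by the noise itself, and no spectral gap protects it.

We give such an explanation for the square matrix and the noise (1.2). Fix an index $\ell\le N/2$ and use the $\ell$-th smallest singular value. For fixed $f$ and $\sigma$ we prove the following.

* Each $w_j$ $(j=1,\dots,M)$ is approximated by a simple zero of $P$ with error $O(N^{-3/2})$ in probability. Its coefficient has error $O(N^{-1/2})$. These are the orders of the Cramér–Rao bounds [3].
* With probability tending to one, all other zeros within $1/N$ of the unit circle and at least $1/N$ above the real axis have coefficients of modulus at most $\sigma N^{-1/4+\kappa}$.
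* Hence the method finds $M$ with probability tending to one, with a threshold which depends neither on $f$ nor on $\sigma$.

The underlying Theorem 5.1 is nonasymptotic. It admits arbitrary clusters, provided that $\sin\omega_j\geq2/N$ for $j\ge1$ and the noise condition (5.1) holds. Its constants depend on $M$.

For separated frequencies, the rate $N^{-3/2}$ is known up to logarithmic factors for ESPRIT [4] and for Gradient-MUSIC [5]. Both methods use the whole signal subspace, which is protected by a gap. For clusters and bounded noise, the minimax errors were determined in [6]. Matching bounds have been obtained for Prony's method with the exact number of terms [7] and for ESPRIT [8]. Spurious zeros have been studied as Froissart doublets of Padé approximants, see e.g. [9], and a detection rule for the matrix pencil method is analyzed in [10]. To our knowledge, not even consistency has been proved for a single singular vector of the square Hankel matrix.

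The proofs borrow three ideas. Bogomolny and Giraud [11] study random Hankel matrices in the Fourier basis as disordered systems. Averaging over a few random variables while the others are frozen comes from the theory of random operators [12, 13], and the density in Lemma 4.1 is the derivative of a scattering phase. The identity (4.6) is of Christoffel–Darboux type. The new point is that these tools together control one eigenvector with a prescribed index, without any information on eigenvalue spacings.

Section 2 states the algorithm, and Section 3 provides localized polynomials. Section 4 contains the small ball estimate. The main theorems are proved in Section 5, and Section 6 gives two examples.

## 2. Approximate Prony method

Let $\Pi_n$ and $\Pi_n^{\mathbb R}$ be the spaces of complex and real polynomials of degree at most $n$. Put

$$K:=2N+1,\qquad y_b:=e^{2\pi ib/K},\qquad F_b:=F(y_b)\qquad(b=-N,\dots,N).$$

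The matrix $\tilde{\mathbf H}:=(\tilde h_{k+l})_{k,l=0}^N$ is real and symmetric. Fix $\ell$ with $1\le\ell\le N/2$. Let $\lambda$ be the eigenvalue with the $\ell$-th smallest modulus, let $(u_k)_{k=0}^N$ be a real eigenvector, and put $P(y):=\sum_k u_ky^k$.

Following [2] and [1, Theorem 3.1], set $\hat d_b:=\bar P_b/P_b$, or $\hat d_b:=1$ if $P_b=0$. Define a linear functional $\mathcal L$ on $\Pi_{2N}$ by

$$\mathcal L[y^k]:=\tilde h_k-\lambda d_k,\qquad d_k:=\frac1K\sum_b\hat d_b\,y_b^k .$$

The eigenvalue equation says that $\mathcal L[PF]=0$ for all $F\in\Pi_N$. The *coefficient* of a simple zero $z$ of $P$ is

$$\tilde\rho(z):=\frac1{P'(z)}\,\mathcal L\Big[\frac{P(y)}{y-z}\Big]. \tag{2.1}$$

If $P$ has $N$ distinct zeros $z_n$, then these numbers solve the Vandermonde system $\sum_n\tilde\rho(z_n)z_n^k=\tilde h_k-\lambda d_k$ $(k=0,\dots,2N)$. In any case,

$$\tilde\rho(z)\,P'(z)\,\Phi(z)=\mathcal L\Big[\frac{P(y)\Phi(y)}{y-z}\Big]\qquad(\Phi\in\Pi_N). \tag{2.2}$$

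**Algorithm 2.1** (APM)

*Input:* $\tilde h_k$ $(k=0,\dots,2N)$, an index $\ell\le N/2$, a threshold $\varepsilon>0$.

1. Compute $\lambda$ and $P$.
2. Compute the simple zeros of $P$ in $\mathcal R:=\{z:\ ||z|-1|\le1/N,\ \operatorname{Im}z\geq1/N\}$.
3. Compute their coefficients (2.1).
4. Delete the zeros with $|\tilde\rho(z)|\le\varepsilon$.

*Output:* the number, the arguments and the coefficients of the remaining zeros.

This is [1, Algorithm 3.3] for the square matrix, with the exact coefficients of [1, Theorem 3.1] in place of least squares coefficients. The frequency $\omega_0=0$ is known and is not searched for.

Next we pass to the Fourier basis. Put

$$V_b:=\frac1{\sigma\sqrt K}\sum_{k=0}^{2N}e_k\,y_b^{-k},\qquad\tau:=\frac{\lambda}{\sigma\sqrt K}.$$

Then $V_{-b}=\bar V_b$. The variables $V_0$, $\sqrt2\operatorname{Re}V_b$, $\sqrt2\operatorname{Im}V_b$ $(b=1,\dots,N)$ are independent and standard normal. Fourier inversion gives

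$$\mathcal L[F]=\sum_j\rho_jF(w_j)+\frac{\sigma}{\sqrt K}\sum_b(V_b-\tau\hat d_b)F_b . \tag{2.3}$$

We introduce the symmetric bilinear forms

$$\mathcal H(F,G):=\frac{\sqrt K}{\sigma}\sum_j\rho_jF(w_j)G(w_j)+\sum_bV_bF_bG_b,\qquad(F,G):=\sum_bF_{-b}G_b,$$

and $\mathcal Q(F,G):=\mathcal H(F,G)-\tau\,(F,G)$. On $\Pi_N^{\mathbb R}$, the form $(\cdot,\cdot)$ is $K$ times the Euclidean product of the coefficient vectors. With respect to it, $\mathcal H$ is represented by $\mathbf A:=\tilde{\mathbf H}/(\sigma\sqrt K)$. Thus

$$\mathcal Q(P,F)=0\qquad(F\in\Pi_N). \tag{2.4}$$

Below, $C$ and $c$ denote positive constants which may depend on $M$ and on the auxiliary parameters $A,B,m,p,r,R,\kappa$. They never depend on $N$, $\ell$, $\sigma$, the nodes or the coefficients. We always assume that $N$ exceeds such a constant.

**Lemma 2.2** *Let $\mathcal S$ be the event that the singular values of $\tilde{\mathbf H}$ are distinct and $|\tau|\le3$. Then $\mathbb P(\mathcal S)\geq1-e^{-N/4}$.*

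*Proof.* The discriminant of the characteristic polynomial of $\tilde{\mathbf H}^2$ is a polynomial in the data. It does not vanish for the data $\sum_{n=1}^{N+1}s^nn^k$ with small $s>0$, since the eigenvalues then have the orders $s,s^2,\dots,s^{N+1}$. So the singular values are almost surely distinct.

The noise matrix $\mathbf E:=(e_{k+l})$ differs from $\tilde{\mathbf H}$ by a matrix of rank at most $2M+1$. By interlacing, at least $N/3$ singular values of $\mathbf E$ are at least $|\lambda|$. Hence $\lambda^2\le3\|\mathbf E\|_F^2/N\le4\sum e_k^2$. Finally, Chernoff's bound gives $\mathbb P(\sum e_k^2>2\sigma^2K)\le(2/e)^{K/2}\le e^{-N/4}$. ■

We write $\mathbb P_{\mathcal S}(E):=\mathbb P(E\cap\mathcal S)$.

## 3. Localized polynomials

Let $\mathbb A:=\{y:||y|-1|\le4/N\}$ and $\delta(x,v):=\min\{1,N|x-v|\}$. For a polynomial $F$ put $F^\#(y):=\overline{F(\bar y)}$. Then $F+F^\#$ has real coefficients.

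**Lemma 3.1** *Let $A\in\mathbb N$, $x\in\mathbb A$ and $v_1,\dots,v_p\ne x$, with repetitions allowed. There is $\Phi\in\Pi_{N-1}$, divisible by $\prod_i(y-v_i)$, such that $\Phi(x)=1$ and*

$$|\Phi(y)|\le\frac{C\,(1+N|y-x|)^{-A}}{\prod_i\delta(x,v_i)}\qquad(y\in\mathbb A).$$

*Moreover, $|\Phi(y)|\le C$ if $y\in\mathbb A$ and $|y-x|\le\min_i|x-v_i|$.*

*Proof.* With $n:=\lfloor N/(2A+2p)\rfloor$, take

$$\Phi(y):=\Big(\frac1n\sum_{k=0}^{n-1}(y/x)^k\Big)^{A+p}\prod_{i=1}^p\frac{y-v_i}{x-v_i}.$$

On $\mathbb A$ the expression in parentheses has modulus at most $C(1+N|y-x|)^{-1}$. The $i$-th linear factor has modulus at most $1+|y-x|/|x-v_i|\le(1+N|y-x|)/\delta(x,v_i)$. ■

We call $\Phi$ a *peak polynomial* at $x$ of order $A$.

The indices $1,\dots,N$ are called *sites*. A site $b$ is *free* if $y_b$ has distance at least $1/N$ from every node. All but at most $2M+1$ sites are free.

Fix a *center* $w$ on the upper half of the unit circle. No constant will depend on it. For $B\in\mathbb N$ and $F\in\Pi_N^{\mathbb R}$ put

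$$\langle y\rangle:=1+N\min\{|y-w|,|y-\bar w|\},\qquad\|F\|_B:=\max_{1\le b\le N}|F_b|\,\langle y_b\rangle^{-B}.$$

We shall often use that $\langle y'\rangle\le\langle y\rangle(1+N|y-y'|)$ and $\sum_b(1+N|y_b-y|)^{-2}\le C$.

**Lemma 3.2** *Let $0\ne F\in\Pi_N^{\mathbb R}$ and $B,r\in\mathbb N$.*

(i) *We have $|F(y)|\le C\|F\|_B\langle y\rangle^B$ for $y\in\mathbb A$.*

(ii) *If $F(z)=0$ and $||z|-1|\le1/N$, then $|F(y)/(y-z)|\le CN\|F\|_B\langle y\rangle^B$ for $|y|=1$.*

(iii) *There is a set of $r$ free sites, of diameter at most $C$, on which $|F_b|\geq c\|F\|_B\langle y_b\rangle^B$.*

*Proof.* 1. Let $S\subset\{-N,\dots,N\}$ have bounded cardinality, and let $a\in S$. Take a peak polynomial $\Phi$ at $y_a$ of order $B+2$ which vanishes at $y_b$ for $b\in S\setminus\{a\}$. Since $\deg(F\Phi)\le2N-1$, we have $\sum_by_bF_b\Phi_b=0$. Therefore

$$\frac{|F_a|}{\langle y_a\rangle^B}\le C\sum_{b\notin S}\frac{|F_b|}{\langle y_b\rangle^B}\,(1+N|y_b-y_a|)^{-2}. \tag{3.1}$$

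2. For $S=\{0\}$ this proves (i) at $y_0$. By conjugation, (i) holds at every $y_b$. For $y\in\mathbb A$, take a peak polynomial $\Phi$ at $y$ of order $B+2$ and interpolate $F\Phi$ at the points $y_b$. The Lagrange polynomials $K^{-1}\sum_{k=0}^{2N}(y/y_b)^k$ are bounded on $\mathbb A$. Hence $|F(y)|\le C\sum_b|F_b\Phi_b|$, which gives (i).

Assertion (ii) follows from (i), directly if $|y-z|\geq1/N$ and by the maximum principle otherwise.

3. After increasing $r$ by $2M+1$, we may ignore the word "free" in (iii). Let the site $a$ attain $\|F\|_B$. Suppose that fewer than $r$ sites with $|b-a|\le R$ satisfy $|F_b|\geq R^{-1}\|F\|_B\langle y_b\rangle^B$. Let $S$ consist of these sites, their negatives and $0$. Since $N|y_b-y_a|\geq||b|-a|$, inequality (3.1) yields $\|F\|_B\le CR^{-1}\|F\|_B$, with $C$ independent of $R$. This is false for $R>C$. ■

## 4. Singular vectors of the perturbed Hankel matrix

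We use the area formula: if $\Theta$ is a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, then

$$\int_Eg(\Theta(\xi))\,|\det\Theta'(\xi)|\,d\xi=\int_{\mathbb R^n} g(\zeta)\;\#\big(E\cap\Theta^{-1}(\zeta)\big)\,d\zeta$$

for measurable $E$ and $g\geq0$.

The *coordinates* of a site $b$ are $\operatorname{Re}V_b$ and $\operatorname{Im}V_b$. If $\xi_\alpha$ is one of them, the derivative $\mathcal H_\alpha:=\partial\mathcal H/\partial\xi_\alpha$ is given on real polynomials by $2\operatorname{Re}(F_bG_b)$ or $-2\operatorname{Im}(F_bG_b)$, respectively. Where the singular values are distinct, $\tau$ is smooth and

$$\partial_\alpha\tau=\mathcal H_\alpha(P,P)/(P,P). \tag{4.1}$$

We want to use $\tau$ as a variable of integration. The derivative (4.1) may be very small, because $P$ may be concentrated far from $y_b$. The next lemma compensates for this.

**Lemma 4.1** *Let $J$ be a nonempty set of sites. There is a function $\varphi_J:\mathbb R\to[0,\infty]$, independent of the values $V_b$ with $b\in J$, such that $\int\varphi_J\le16\pi|J|^2$ and, whenever $\varphi_J(\tau)<\infty$,*

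$$(P,P)\le\varphi_J(\tau)\sum_{b\in J}(1+4|V_b|^2)\,|P_b|^2. \tag{4.2}$$

*Proof.* 1. Put $n:=2|J|$ and define $\mathbf W:\Pi_N^{\mathbb R}\to\mathbb R^n$ by $\mathbf WF:=(\operatorname{Re}F_b,\operatorname{Im}F_b)_{b\in J}$. Then $\mathbf A=\mathbf A_0+\mathbf W^*\mathbf D\mathbf W$. Here $\mathbf A_0$ does not involve $V_b$ for $b\in J$, and $\mathbf D$ is block diagonal with blocks

$$2\begin{pmatrix}\operatorname{Re}V_b&-\operatorname{Im}V_b\\-\operatorname{Im}V_b&-\operatorname{Re}V_b\end{pmatrix}.$$

Let $s_1\le\dots\le s_{N+1}$ be the singular values of $\mathbf A_0$. Put $s_k:=0$ for $k\le0$ and $s_k:=\infty$ for $k>N+1$. By interlacing, $s_{\ell-n}\le|\tau|\le s_{\ell+n}$. Apart from finitely many points, this range of $\tau$ is a union of at most $4n$ open intervals which contain no eigenvalue of $\mathbf A_0$.

2. On these intervals let $\mathbf G(t):=\mathbf W(\mathbf A_0-t)^{-1}\mathbf W^*$. Its derivative $\mathbf G'(t)=\mathbf W(\mathbf A_0-t)^{-2}\mathbf W^*$ is positive semidefinite. Define

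$$\varphi_J(t):=\operatorname{tr}\big[(\mathbf I+\mathbf G^2)^{-1}\mathbf G'\big]=\frac{d}{dt}\operatorname{tr}\arctan\mathbf G(t).$$

The integral of $\varphi_J$ over each interval is at most $\pi n$. Put $\varphi_J:=\infty$ at the exceptional points and $\varphi_J:=0$ elsewhere. Then $\int\varphi_J\le4\pi n^2$.

3. Suppose that $\tau$ is not exceptional, and put $v:=-\mathbf D\mathbf WP$. Then $P=(\mathbf A_0-\tau)^{-1}\mathbf W^*v$ and $\mathbf WP=\mathbf G(\tau)v$. The norm of a positive semidefinite matrix is at most its trace. Applying this to $(\mathbf I+\mathbf G^2)^{-1/2}\mathbf G'(\mathbf I+\mathbf G^2)^{-1/2}$, we obtain

$$(P,P)=v^T\mathbf G'v\le\varphi_J(\tau)\,v^T(\mathbf I+\mathbf G^2)v=\varphi_J(\tau)\big(|\mathbf D\mathbf WP|^2+|\mathbf WP|^2\big).$$

This is (4.2). ■

Now we show that $P$ is very unlikely to be small on a whole group of sites.

**Lemma 4.2** *Let $m\in\mathbb N$, $r:=m+3$, $B:=6r+4$ and $R,T\geq1$. Outside an event of $\mathbb P_{\mathcal S}$-measure at most $CT^{-m}$, we have*

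$$|V_b|\le T\langle y_b\rangle\qquad(b=-N,\dots,N), \tag{4.3}$$

*and every set $X$ of $r$ free sites of diameter at most $R$ contains a site $a$ with*

$$|P_a|\geq T^{-2}\,\|P\|_B\,\langle y_a\rangle^{-2B}. \tag{4.4}$$

*Proof.* 1. By the Gaussian tail bound, (4.3) fails with probability at most $CT^{-m}$. Assume that $\mathcal S$ and (4.3) hold, and that (4.4) fails on all of $X$. Normalize $\|P\|_B=1$. For a set $J$ of sites write $\langle J\rangle:=\max_{b\in J}\langle y_b\rangle$.

Apply Lemma 3.2 (iii) with $2r$ in place of $r$. It gives a set $J$ of $r$ sites, disjoint from $X$ and of diameter at most $C$, with

$$c\langle J\rangle^B\le|P_b|\le\langle J\rangle^B\qquad(b\in J). \tag{4.5}$$

For each $b\in J$ there is $n_b\in\{0,1,2,3\}$ such that $\arg P_b$ lies within $\pi/8$ of $n_b\pi/4$ modulo $\pi$.

Fix $X$, $J$ and $(n_b)$. Let $\xi_b:=\operatorname{Re}V_b$ for even $n_b$ and $\xi_b:=\operatorname{Im}V_b$ for odd $n_b$. Freeze all other Gaussian variables. Let $E\subset\mathbb R^r$ be the set of those $\xi=(\xi_b)_{b\in J}$ for which all the above conditions hold. We show that the level sets of $\tau$ in $E$ have small diameter.

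2. Let $\xi,\xi'\in E$ have the same value $\tau$. Denote the corresponding normalized polynomials by $P,Q$, the forms by $\mathcal Q,\mathcal Q'$, and the noise variables by $V_b,V_b'$. Put

$$\chi(y):=\frac{N}{\operatorname{Im}w+1/N}\Big(y+\frac1y\Big).$$

Let $a\in X$ and $x:=y_a$. Take a peak polynomial $\Phi$ at $x$ of order $B+3$ which vanishes at $\bar x$, at all nodes and at $y_{\pm b}$ for $b\in J$. All these points have distance at least $1/N$ from $x$. Define

$$S_P:=P(x)\Phi+\overline{P(x)}\,\Phi^\#,\qquad U_P:=\frac{P-S_P}{\chi-\chi(x)},$$

and define $S_Q,U_Q$ in the same way. Since $P-S_P$ vanishes at $x$ and $\bar x$, we have $U_P\in\Pi_N^{\mathbb R}$. By (2.4),

$$\mathcal Q\big((\chi-\chi(x))U_P,U_Q\big)=-\mathcal Q(S_P,U_Q),\qquad\mathcal Q'\big((\chi-\chi(x))U_Q,U_P\big)=-\mathcal Q'(S_Q,U_P).$$

Both left-hand sides are symmetric in $U_P$ and $U_Q$, because $\chi(y_{-b})=\chi(y_b)$. Subtraction cancels the signal, the terms containing $\tau$, and all frozen terms. What remains is

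$$\sum_{b\in J}\frac{2\operatorname{Re}\big[(V_b-V_b')P_bQ_b\big]}{\chi(y_b)-\chi(y_a)}=\mathcal Q'(S_Q,U_P)-\mathcal Q(S_P,U_Q). \tag{4.6}$$

3. Since $\operatorname{Im}x\geq c/N$, we have $\operatorname{Im}w+1/N\le C\langle x\rangle\operatorname{Im}x$. For $y$ on the closed upper half of the unit circle this gives

$$|\chi(y)-\chi(x)|=\frac{N\,|y-x|\,|y-\bar x|}{\operatorname{Im}w+1/N}\geq\frac{cN|y-x|}{\langle x\rangle}. \tag{4.7}$$

Further, $\|P-S_P\|_B\le C$. Lemma 3.2 (ii) now shows that $|U_P(y)|\le C\langle X\rangle\langle y\rangle^B$ on the unit circle. The same holds for $U_Q$.

The polynomials $S_P,S_Q$ vanish at the nodes, and $|P(x)|,|Q(x)|\le CT^{-2}\langle X\rangle^{-2B}$. By (4.3) and $|\tau|\le3$, the right-hand side of (4.6) has modulus at most

$$CT^{-2}\langle X\rangle^{1-2B}\sum_bT\langle y_b\rangle^{B+1}|\Phi_b|\le CT^{-1}\langle X\rangle^{2-B}.$$

4. As $a$ runs through $X$, the equations (4.6) form a linear system with an $r\times r$ Cauchy matrix. Put $\mu:=\langle X\rangle\langle J\rangle$. Formula (4.7) holds at every site. It shows that the mutual distances of the $2r$ numbers $\chi(y_b)$, $b\in X\cup J$, lie between $c/\mu$ and $C\mu^2$.

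By Cauchy's formula, each entry of the inverse matrix is a product of $2r-1$ such differences divided by a product of $2r-2$ of them. Hence it has modulus at most $C\mu^{6r}$.

By the choice of $\xi_b$ and by (4.5),

$$\big|\operatorname{Re}[(V_b-V_b')P_bQ_b]\big|\geq c\,|\xi_b-\xi_b'|\,\langle J\rangle^{2B}.$$

Since $B=6r+4$, we conclude that

$$\max_{b\in J}|\xi_b-\xi_b'|\le\Delta:=CT^{-1}\mu^{-2}. \tag{4.8}$$

5. Fix $k\in J$. On $E$ we have $\partial\tau/\partial\xi_k\ne0$, and (4.1)–(4.3) and (4.5) give

$$1\le CT^2\langle J\rangle^2\,\varphi_J(\tau)\,|\partial\tau/\partial\xi_k|.$$

The map $\xi\mapsto(\tau,(\xi_b)_{b\ne k})$ is at most two-to-one on $E$. Indeed, for fixed $t$ the function $\det(\mathbf A-t)$ is a polynomial of degree at most $2$ in $\xi_k$, and it has a simple zero at each point of $E$ with $\tau=t$. By the area formula and (4.8), the Lebesgue measure of $E$ is at most

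$$CT^2\langle J\rangle^2\,\Delta^{r-1}\int\varphi_J\le CT^{-m}\langle X\rangle^{-2}\langle J\rangle^{-2}.$$

The density of $\xi$ is bounded, so the same estimate holds for the probability. Since $X$ and $J$ have bounded diameters, the sum over $X$, $J$ and $(n_b)$ is at most $CT^{-m}$. ■

The next theorem is the small ball estimate. Since $m$ is arbitrary and the exponent $26$ does not depend on $m$, the local data of $P$ behave almost as if they had a bounded joint density.

**Theorem 4.3** *Let $m,r,B$ be as in Lemma 4.2, and let $A:=5B+3$ and $n\le4$. Let $L_1,\dots,L_n$ be nonrandom real linear functionals on $\Pi_N^{\mathbb R}$. Assume that there are $F^{(1)},\dots,F^{(n)}\in\Pi_N^{\mathbb R}$ which are biorthogonal to $L_1,\dots,L_n$, vanish at all nodes, and satisfy*

$$|F^{(a)}(y)|\le\Lambda\langle y\rangle^{-A}\qquad(|y|=1).$$

*Then, for $T\geq1$ and $0<\epsilon_a\le\Lambda^{-1}T^{-3}$,*

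$$\mathbb P_{\mathcal S}\big(|L_a(P)|\le\epsilon_a\|P\|_B\ \text{ for }a=1,\dots,n\big)\le C\big(T^{-m}+\Lambda^nT^{26}\epsilon_1\cdots\epsilon_n\big).$$

*Proof.* 1. We may assume that $T$ exceeds a large constant. Choose $R\geq r+2M+1$ larger than the diameter bound in Lemma 3.2 (iii) for the exponent $5B$. We work on the part of the event where the conclusions of Lemma 4.2 hold.

Apply (4.4) to $r$ free sites nearest to the center. It gives a site $k$ with $\langle y_k\rangle\le C$ and $|P_k|\geq cT^{-2}\|P\|_B$. Let $L_0$ be one of the functionals $F\mapsto\operatorname{Re}F_k$, $F\mapsto\operatorname{Im}F_k$, chosen so that $|L_0(P)|\geq|P_k|/\sqrt2$. Normalize $L_0(P)=1$ and put $\Psi:=(L_a(P))_{a=1}^n$. Then

$$c\le\|P\|_B\le CT^2,\qquad|\Psi_a|\le CT^2\epsilon_a. \tag{4.9}$$

Choose a coordinate $\xi_{\alpha_0}$ of the site $k$ with $|\mathcal H_{\alpha_0}(P,P)|\geq1$. For a coordinate $\xi_\alpha$ of any site $b$, put $\langle\alpha\rangle:=\langle y_b\rangle$ and

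$$D_\alpha:=\partial_\alpha-\frac{\mathcal H_\alpha(P,P)}{\mathcal H_{\alpha_0}(P,P)}\,\partial_{\alpha_0}.$$

By (4.1) we have $D_\alpha\tau=0$.

2. Let $v\in\mathbb R^n$ be a unit vector. The functional $L:=\sum_av_a(L_a-\Psi_aL_0)$ vanishes at $P$, and $P$ spans the kernel of $\mathcal Q$. Hence $L=\mathcal Q(\cdot,Y)$ for some $Y\in\Pi_N^{\mathbb R}$. Adding a multiple of $P$ to $Y$, we arrange that $\mathcal H_{\alpha_0}(P,Y)=0$. Differentiation of (2.4) then gives

$$v\cdot D_\alpha\Psi=L(D_\alpha P)=\mathcal Q(D_\alpha P,Y)=-\mathcal H_\alpha(P,Y). \tag{4.10}$$

For $F:=\sum_av_aF^{(a)}$ we have $L(F)\geq1-C/T\geq1/2$ by (4.9). Since $F$ vanishes at the nodes,

$$\tfrac12\le|\mathcal Q(F,Y)|\le C\Lambda T\sum_b\langle y_b\rangle^{1-A}|Y_b|\le C\Lambda T\,\|Y\|_{5B}.$$

By Lemma 3.2 (iii), we have $|Y_b|\geq c(\Lambda T)^{-1}\langle y_b\rangle^{5B}$ on a set of $r$ free sites of diameter at most $R$. One of these sites satisfies (4.4). By (4.10), one of its coordinates satisfies

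$$|v\cdot D_\alpha\Psi|\geq c\,\Lambda^{-1}T^{-3}\langle\alpha\rangle^{3B}.$$

3. We use this $n$ times, each time with $v$ orthogonal to the vectors $D_\alpha\Psi$ already selected. We obtain $\alpha_1,\dots,\alpha_n$ with

$$|\det(D_{\alpha_1}\Psi,\dots,D_{\alpha_n}\Psi)|\geq c\,\Lambda^{-n}T^{-3n}\prod_{l=1}^n\langle\alpha_l\rangle^{3B}.$$

In particular, $\alpha_0,\dots,\alpha_n$ are distinct. Let $J$ be the set of their sites, and consider $\Theta:=(\tau,\Psi)$ as a function of $\xi:=(\xi_{\alpha_0},\dots,\xi_{\alpha_n})$. Its Jacobian is the last determinant multiplied by $\partial_{\alpha_0}\tau$, so it is nonzero.

By (4.3) and (4.9), the sum in (4.2) is at most $CT^6\prod_{l=1}^n\langle\alpha_l\rangle^{2B+2}$. Together with (4.1) this yields

$$\varphi_J(\tau)\,|\det\Theta'|\geq c\,\Lambda^{-n}T^{-3n-6}\prod_{l=1}^n\langle\alpha_l\rangle^{B-2}. \tag{4.11}$$

4. Fix $k$, $L_0$ and $\alpha_0,\dots,\alpha_n$, and freeze the other Gaussian variables. Let $E\subset\mathbb R^{n+1}$ be the set of those $\xi$ for which $\mathcal S$, (4.9) and (4.11) hold and $\det\Theta'\neq0$. We claim that $\Theta$ has bounded multiplicity on $E$.

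Write $L_0=(\cdot,Z)$ with $Z\in\Pi_N^{\mathbb R}$. A point of $E$ with $\Theta(\xi)=(t,\psi)$ solves

$$\det(\mathbf A-t)=0,\qquad(L_a-\psi_aL_0)\big(\operatorname{adj}(\mathbf A-t)Z\big)=0\quad(a=1,\dots,n).$$

Each coordinate enters $\mathbf A$ through a matrix of rank at most $2$. So these equations have degree at most $2n+2$ in $\xi$.

At the given point, $\operatorname{adj}(\mathbf A-t)Z$ is a nonzero multiple of $P$. The simple eigenvalue and its normalized eigenvector extend holomorphically in $\xi$. Thus the system is equivalent to $\Theta(\xi)=(t,\psi)$ in a complex neighborhood, and the solution is isolated. By Bézout's theorem there are at most $(2n+2)^{n+1}$ isolated solutions. This proves the claim.

5. By the area formula, (4.9) and (4.11), the Lebesgue measure of $E$ is at most

$$C\Lambda^nT^{3n+6}\prod_{l=1}^n\langle\alpha_l\rangle^{2-B}\cdot\prod_{a=1}^n(T^2\epsilon_a)\cdot\int\varphi_J .$$

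There are boundedly many choices of $k$, $L_0$ and $\alpha_0$, and $\sum_\alpha\langle\alpha\rangle^{2-B}\le C$. Since $5n+6\le26$, the assertion follows. ■

## 5. Sensitivity analysis of the approximate Prony method

For $j=1,\dots,M$ put

$$\pi_j:=\prod_{i\ne j}\delta(w_i,w_j),\qquad\eta_j:=\min_{i\ne j}\delta(w_i,w_j),\qquad\nu_j:=\frac{\sigma}{|\rho_j|\sqrt N\,\pi_j^2},$$

where $i$ runs through $-M,\dots,M$. If the nodes have mutual distances at least $1/N$, then $\pi_j=\eta_j=1$.

**Theorem 5.1** *For $M\in\mathbb N$ and $0<\kappa<1$ there are $C$ and $N_0$ with the following property. Let the data be given by (1.1)–(1.2), let $N\geq N_0$, $1\le\ell\le N/2$ and $\theta\geq1$. Assume that $\sin\omega_j\geq2/N$ and*

$$\theta^2\nu_j\le\eta_j\qquad(j=1,\dots,M). \tag{5.1}$$

*Then, with probability at least $1-C\theta^{\kappa-2}-e^{-N/4}$, the polynomial $P$ has distinct simple zeros $z_1,\dots,z_M\in\mathcal R$ such that*

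$$|z_j-w_j|\le\frac{\theta\,\sigma}{|\rho_j|\,N^{3/2}\,\pi_j^2},\qquad|\tilde\rho(z_j)-\rho_j|\le\frac{\theta^2\sigma}{N^{1/2}\,\pi_j^2\,\eta_j}, \tag{5.2}$$

*and no other zero lies within distance $1/(\theta N)$ of $\{w_1,\dots,w_M\}$.*

*Proof.* We may assume that $\theta$ exceeds a large constant. Put

$$\epsilon:=\theta^{-1+\kappa/4},\qquad T:=\theta^{\kappa/52},\qquad m:=\lceil104/\kappa\rceil,$$

and take $A,B$ from Theorem 4.3. Fix $j$ and use the center $w:=w_j$. Introduce the local variable $t:=N(y-w)$, and put

$$t_i:=N(w_i-w),\qquad I:=\{i:|t_i|\le1\},\qquad\Omega(t):=\prod_{i\in I}(t-t_i).$$

Note that $j\in I\subset\{1,\dots,M\}$.

1. For a polynomial $F$, let $g_F$ be the quotient in the division of $F(w+t/N)$ by $\Omega(t)$. Take a peak polynomial $\Phi$ at $w$ of order $A+M$ which vanishes at the nodes $w_i$ with $i\notin I$, and doubly at $\bar w$. Put $S:=\Omega(N(y-w))\Phi$.

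Then $S$ and $S^\#$ vanish at all nodes, $g_S(0)=1$ and $g_{S^\#}(0)=0$. The real polynomials $S+S^\#$ and $i(S-S^\#)$ are biorthogonal to the functionals $\operatorname{Re}g_F(0)$ and $\operatorname{Im}g_F(0)$. So Theorem 4.3 applies with $\Lambda=C$.

Normalize $\|P\|_B=1$ and write $g:=g_P$. Outside an event of $\mathbb P_{\mathcal S}$-measure at most $C(T^{-m}+T^{26}\epsilon^2)\le C\theta^{\kappa-2}$, we have (4.3) and $|g(0)|\geq\epsilon$. From now on we assume $\mathcal S$ and these properties for every $j$.

2. For $i\in I$, insert into (2.4) a peak polynomial at $w_i$ of order $B+3$ which vanishes at all other nodes. This gives

$$\frac{\sqrt K}{\sigma}\,|\rho_i|\,|P(w_i)|\le\frac{CT}{\pi_i}.$$

Since $|\Omega'(t_i)|\geq\pi_i$, the function $p(t):=P(w+t/N)$ satisfies

$$\frac{p(t)}{\Omega(t)}=g(t)+\sum_{i\in I}\frac{c_i}{t-t_i},\qquad|c_i|\le CT\nu_i. \tag{5.3}$$

By Lemma 3.2 (i), $|p|\le C$ for $|t|\le4$. The polynomial $g$ is the Cauchy integral of $p/\Omega$ over $|t|=4$. Hence $|g|,|g'|\le C$ for $|t|\le1$, and therefore $|g|\geq\epsilon/2$ for $|t|\le1/\theta$.

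3. By (5.1), the discs $\mathbb D_i:=\{|t-t_i|<\theta\nu_i\}$ have radii at most $\eta_i/\theta$, so their closures are disjoint. Outside these discs, the sum in (5.3) has modulus at most $CT/\theta\le\epsilon/4$. Thus every zero of $p$ with $|t|\le1/\theta$ lies in one of them.

On $\partial\mathbb D_j$ we have $|p-\Omega g|<|\Omega g|$. By Rouché's theorem, $\mathbb D_j$ contains exactly one zero of $p$, and this zero is simple. Let $z_j$ be the corresponding zero of $P$. Since this holds for every $j$, only the second inequality in (5.2) remains to be shown.

4. Put $U(y):=P(y)/(N(y-z_j))$. On $\partial\mathbb D_j$ we have $|p|\geq\epsilon|\Omega|/4\geq c\,\epsilon|t|\pi_j$. The minimum principle gives $|U(z_j)|\geq c\,\epsilon\pi_j$.

On the circle $|t|=\eta_j/2$ we have $|t-t_i|\geq\eta_i/2$ for all $i\in I$, and $|\Omega|\le C\eta_j\pi_j$. By (5.1), (5.3) and the maximum principle, $|U|\le C\pi_j$ for $|t|\le\eta_j/2$.

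Now let $\Phi$ be a peak polynomial at $w_j$ of order $B+3$ which vanishes at all other nodes. It is bounded by $C$ for $|t|\le\eta_j/2$. By Cauchy's estimate, $|\Phi(z_j)|\geq1/2$, and $F:=U\Phi$ satisfies

$$|F(z_j)|\geq c\,\epsilon\pi_j,\qquad|F(w_j)-F(z_j)|\le C\pi_j\,\theta\nu_j/\eta_j .$$

From (2.2), (2.3) and Lemma 3.2 (ii) we obtain

$$|\tilde\rho(z_j)F(z_j)-\rho_jF(w_j)|\le\frac{\sigma}{\sqrt K}\sum_b(|V_b|+3)|F_b|\le\frac{C\sigma T}{\sqrt N\,\pi_j}.$$

Consequently,

$$|\tilde\rho(z_j)-\rho_j|\le\frac{C|\rho_j|\nu_j}{\epsilon}\Big(\frac{\theta}{\eta_j}+T\Big)\le\frac{\theta^2|\rho_j|\nu_j}{\eta_j}.$$

This completes the proof. ■

We turn to the spurious zeros. Their coefficients can be large only if $P'$ is small there, and Theorem 4.3 controls this event. No condition on the noise level or on the separation is needed.

**Theorem 5.2** *For $M\in\mathbb N$, $\theta\geq1$ and $0<\kappa<1/4$ there is $C$ with the following property. Let the data be given by (1.1)–(1.2), and let $1\le\ell\le N/2$. Then, with probability at least $1-CN^{-\kappa}$, every zero $z$ of $P$ in*

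$$\mathcal R':=\{z\in\mathcal R:\ |z-w_j|\geq1/(\theta N)\ \text{ for }j=1,\dots,M\}$$

*is simple and satisfies $|\tilde\rho(z)|\le\sigma N^{-1/4+\kappa}$.*

*Proof.* In this proof the constants may depend on $\theta$, and we may assume that $N$ is large. Put

$$\epsilon:=N^{-1/4-\kappa/2},\qquad T:=N^{\kappa/26},\qquad m:=\lceil52/\kappa\rceil,$$

and take $A,B$ from Theorem 4.3.

1. Let $x\in\mathcal R'$ and use the center $w:=x/|x|$. Take a peak polynomial $\Phi$ at $x$ of order $A+1$ which vanishes at all nodes and doubly at $\bar x$. By Cauchy's estimate, $|\Phi'(x)|\le CN$.

For $S:=(c_0+c_1N(y-x))\Phi$ with $c_0,c_1\in\mathbb C$, the real polynomial $F:=S+S^\#$ satisfies

$$F(x)=c_0,\qquad F'(x)/N=c_1+c_0\Phi'(x)/N .$$

So Theorem 4.3 applies with $\Lambda=C$ to the real and imaginary parts of $F(x)$ and $F'(x)/N$. For every fixed $C_1$, the event

$$|P(x)|\le C_1\epsilon^2\|P\|_B,\qquad|P'(x)|\le C_1\epsilon N\|P\|_B \tag{5.4}$$

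has $\mathbb P_{\mathcal S}$-measure at most $C(T^{-m}+T^{26}\epsilon^6)$.

2. Choose an $(\epsilon/N)$-net in $\mathcal R'$ with at most $CN\epsilon^{-2}$ points. Our choice of parameters gives

$$N\epsilon^{-2}\big(T^{-m}+T^{26}\epsilon^6\big)\le2N^{-\kappa}.$$

Hence, with probability at least $1-CN^{-\kappa}$, the event $\mathcal S$ holds, (5.4) holds at no point of the net, and $\max_b|V_b|\le\log N$.

3. Let $z\in\mathcal R'$ be a zero, and let $x$ be a point of the net with $|x-z|\le\epsilon/N$. We use the center $x/|x|$. By Lemma 3.2 (i) and Cauchy's estimate, $|P''|\le CN^2\|P\|_B$ within distance $1/N$ of $x$.

If $|P'(z)|\le\epsilon N\|P\|_B$, then Taylor's formula would give (5.4) with a suitable constant $C_1$. Thus $|P'(z)|>\epsilon N\|P\|_B$, and $z$ is simple.

Insert into (2.2) a peak polynomial $\Phi$ at $z$ of order $B+2$ which vanishes at all nodes. By (2.3) and Lemma 3.2 (ii),

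$$|\tilde\rho(z)|\le\frac{C\sigma\log N}{\epsilon\sqrt N}\sum_b\langle y_b\rangle^B|\Phi_b|\le C\sigma N^{-1/4+\kappa/2}\log N .$$

For large $N$ this is at most $\sigma N^{-1/4+\kappa}$. ■

**Corollary 5.3** *Let $f$ and $\sigma>0$ be fixed. Apply Algorithm 2.1 to the data (1.2) with any nonrandom index $\ell=\ell(N)\le N/2$ and the threshold $\varepsilon=N^{-1/8}$. Then the probability that exactly $M$ terms are returned tends to $1$ as $N\to\infty$. Ordered by frequency, they satisfy*

$$\tilde\omega_j-\omega_j=O(N^{-3/2}),\qquad\tilde\rho_j-\rho_j=O(N^{-1/2})\qquad(j=1,\dots,M)$$

*in probability.*

*Proof.* Fix $\theta$ and take $\kappa=1/16$. For large $N$ we have $\pi_j=\eta_j=1$, and the assumptions of Theorem 5.1 hold. On the events of Theorems 5.1 and 5.2, the algorithm retains $z_1,\dots,z_M$ and deletes all other zeros, again for large $N$. The upper limit of the probability that one of these events fails is at most $C/\theta$. Since $\theta$ is arbitrary, the assertion follows from (5.2). ■

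The remaining coefficient $\rho_0$ is estimated with error $O(N^{-1/2})$ in probability by the mean of the data.

## 6. Examples

**Example 6.1** Suppose that $p\geq2$ of the positive frequencies are equispaced with spacing $q\le1/N$, and that all other nodes have distance at least $1/N$ from this cluster. Within the cluster, $\pi_j$ has the order $(Nq)^{p-1}$ and $\eta_j$ has the order $Nq$. Under the assumptions of Theorem 5.1, and for fixed $\theta$, the errors of the nodes and of the coefficients are at most of order

$$\frac{\sigma}{|\rho_j|N^{3/2}}\,(Nq)^{-(2p-2)}\qquad\text{and}\qquad\frac{\sigma}{N^{1/2}}\,(Nq)^{-(2p-1)}.$$

The powers of $Nq$ agree with those of the minimax errors for bounded noise in [6]. For these nodes, (5.1) requires only that the second quantity be a small fraction of $|\rho_j|$. □

**Example 6.2** No similar result holds for arbitrary bounded errors. Let $f(x)=1+\cos(x/4)$, and let $g$ be its Taylor polynomial of degree $N-1$ at $x=N$. Then

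$$|f(k)-g(k)|\le\frac{(N/4)^N}{N!}<\Big(\frac e4\Big)^N\qquad(k=0,\dots,2N).$$

After an arbitrarily small change, $g$ has exact degree $N-1$. Take $\tilde h_k:=g(k)$. The translates $g(\cdot+l)$, $l=0,\dots,N$, span $\Pi_{N-1}$, so $\tilde{\mathbf H}$ has rank $N$. Its smallest singular value is $0$, and the corresponding polynomial is $P(y)=(y-1)^N$. No zero approaches the node $e^{i/4}$, although the perturbation is exponentially small. □

In summary, under Gaussian noise one prescribed singular vector of the square Hankel matrix gives the Cramér–Rao rates, and the deletion of small coefficients identifies the number of exponentials. The analysis does not cover rectangular Hankel matrices, non-Gaussian noise, or the least squares coefficients and the two-vector test of [1, Algorithm 4.7]. We do not know whether the exponent $1/4$ in Theorem 5.2 is sharp.
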